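# A Short Proof That Coalescence Characterizes Solvability in Infinite Horizon Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lortz, Dolinskaya, Ghate and Smith showed that coalescence, well-posedness and solvability are equivalent for deterministic infinite horizon problems with finite decision sets, provided the potentially optimal states are known and satisfy uniqueness and reachability conditions. We give a short proof by applying König's lemma to a tree of shortest routes. The original argument uses joint continuity of total cost in the forecast and the decisions. Ours needs only that optima exist and that every feasible plan for the given forecast has finite total cost. An example shows that this last condition cannot be omitted.

## 1 Introduction

A planner with no fixed closing date must act today on a forecast that covers only finitely many periods. Sometimes this is enough: one first decision is optimal however the forecast continues. The problem is then called *well-posed*, and the length of the forecast is a *forecast horizon*. Ties make this situation hard to recognize, because distant data may break a tie either way.

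Lortz, Dolinskaya, Ghate and Smith [7] identified the ties that do no harm. A problem is *coalescent* if there is one first decision from which every optimal plan can be joined at no extra cost. Their main result [7, Theorem 4.1] says that, under the assumptions recalled in Sections 2 and 4, coalescence is equivalent to well-posedness, to solvability, and to the termination of a forward algorithm.

We give a simpler proof. Fix a first decision, and consider the shortest routes to those potentially optimal states that it cannot reach at minimum cost. These routes form a tree. If the tree is finite, the decision passes the algorithm's stopping test. Otherwise the tree has an infinite branch, and that branch is an optimal plan which the decision cannot join.

### 1.1 Related Work

Bean and Smith [1, 2] treated the existence and discovery of horizons when the optimum is unique. The aim of solving every well-posed instance comes from [4]. See [3] for a survey and [8] for a recent horizon test in energy storage.

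The only proof of the coalescence theorem that we know is the one in [7]. We have not consulted the related dissertation [6]. The hard direction in [7] chooses a sequence of forecasts and extracts a convergent subsequence of their optimal solutions by Tychonoff's theorem. It builds a second sequence of comparison solutions and passes to the limit in both, using joint continuity of the cost. It then transfers coalescence back to the approximating forecasts. Our argument compares costs in the limit only within the given problem. It needs no convergence of forecasts and no continuity, and compactness enters only as König's lemma [5].

Several ingredients are borrowed. The definitions, the algorithm and the easy implications come from [7], and Lemma 3.1 is the principle of optimality. Paths that reach each of their states at minimum cost are the *efficient* solutions studied by Schochetman and Smith [9, 10], who deduce long-run optimality properties from reachability. Lemma 3.2 is a variant of their results. Crossing once from one path to another is a standard device, also used in [7, Lemma 3.2]. What we add is the tree formulation and the use of a single path that crosses back and forth forever, which makes any estimate of the crossing costs unnecessary.

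### 1.2 Paper Outline

Section 2 gives the model and assumptions. Section 3 proves that well-posedness and coalescence are equivalent, and Section 4 deduces the full theorem. Section 5 treats an equipment replacement model in which joint continuity fails. Section 6 concludes.

## 2 Notation and Problem Statement

Let $\Phi$ be a class of forecasts $\theta=(\theta_1,\theta_2,\dots)$, and write $\theta^n=(\theta_1,\dots,\theta_n)$. The system starts in a fixed state $s_1$. In period $n$ and state $s_n$, the planner chooses $x_n\in Y_n(s_n;\theta^n)$, pays $c_n(x_n,s_n;\theta^n)$, and moves to $s_{n+1}=f_n(s_n,x_n;\theta^n)$. A *path* of $\theta$ is an infinite feasible decision sequence $x$. Its state at the start of period $n$ is $s_n(x)$, and its cost is

$$V(\theta,x)=\sum_{n\ge1}\alpha^{n-1}c_n(x_n,s_n(x);\theta^n),$$

where $\alpha$ is the discount factor. A path is *$\theta$-optimal* if it minimizes this cost. A first decision is $\theta$-optimal if it begins such a path.

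Throughout, we fix one forecast $\phi\in\Phi$ and put

$$\Phi_n=\{\theta\in\Phi:\theta^{n-1}=\phi^{n-1}\}.$$

These sets decrease with $n$ and contain $\phi$. For $n\ge2$, a *route to $s$ at time $n$* is a sequence of $n-1$ decisions, feasible for $\phi$, that leads from $s_1$ to $s$. It is *shortest* if it has the least discounted cost among such routes. All forecasts in $\Phi_n$ have the same routes to time $n$, with the same costs. Define

$$
\begin{aligned}
A_n(s)&=\{\text{first decisions of shortest routes to } s \text{ at time } n\},\\
T_n&=\{s_n(x): x \text{ is $\theta$-optimal for some } \theta\in\Phi_n\}.
\end{aligned}
$$

The members of $T_n$ are the *potentially optimal states*. In [7] these two sets are written $X_1^*(\phi^{n-1}\mid s)$ and $T_n^{**}(\phi^{n-1})$.

**Assumption 2.1.** *Decision sets are finite and nonempty. For every $\theta\in\Phi$, path costs are defined in $(-\infty,\infty]$, and their minimum is finite and attained.*

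**Assumption 2.2.** *Every path $x$ of $\phi$ has finite cost $V(\phi,x)$.*

Assumption 2.1 is part of the setting of [7]. Assumption 2.2 replaces the continuity of $V$, which is asserted in [7, Section 2] and used in [7, Lemma 3.2], but is not among the numbered assumptions there. If $V(\phi,\cdot)$ is a continuous real function, Assumption 2.2 holds trivially. Remark 3.1 covers continuity with infinite values allowed.

### 2.1 Key Assumptions

The next two conditions are Assumptions 2.4 and 2.5 of [7], which we need only for $\phi$.

**Assumption 2.3 (uniqueness).** *For each $n$ and $s\in T_n$, there is a $\theta\in\Phi_n$ whose optimal paths are all in state $s$ at time $n$.*

**Assumption 2.4 (reachability).** *There is an integer $L\ge1$ such that, for each $n$, every state of $T_n$ can be joined to every state of $T_{n+L}$ by $L$ decisions feasible for $\phi$.*

### 2.2 An Example with Infinite Path Costs

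Some condition such as Assumption 2.2 is needed. Let $\Phi=\{0,1\}^{\mathbb N}$, $s_1=0$ and $s_{n+1}=x_n\in\{0,1\}$. Choose the costs so that, after discounting:

- staying in state $0$ in period $n$ costs $2\theta_n$;
- staying in state $1$ costs nothing;
- changing state costs $1$ in period $1$, and $2$ in every later period.

The all-ones path costs $1$, the all-zeros path costs $2\sum_n\theta_n$, and every other path costs at least $2$. So every forecast has exactly one optimal path. It is all zeros if $\theta=(0,0,\dots)$, and all ones otherwise.

All the numbered assumptions of [7] hold. Decision sets are finite, decisions correspond to states, and the all-ones path has undiscounted period costs at most $1$. Uniqueness is automatic, $L=1$ works, and the potentially optimal states are explicit.

The forecast $\phi=(0,0,\dots)$ is coalescent because its optimum is unique. It is not well-posed, since a single $1$ placed arbitrarily late changes the optimal first decision. Thus the continuity used in [7] is a real hypothesis, which we weaken but cannot delete.

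## 3 Well-Posed Problems and Coalescence

**Definition 3.1.** The problem $\phi$ is *well-posed* if, for some $n\ge2$, a single first decision is optimal for all $\theta\in\Phi_n$. In that case $n-1$ is a *forecast horizon*.

The definition in [7] asks for one or more initial decisions with this property, which is equivalent.

**Definition 3.2.** Let $x$ and $y$ be $\phi$-optimal. Then $y$ is *optimally reachable* from $x$ if some $\phi$-optimal path $w$ has $s_m(w)=s_m(x)$ and $s_n(w)=s_n(y)$ for some $2\le m\le n$. The problem $\phi$ is *coalescent* if it has an optimal path from which every optimal path is optimally reachable.

The restriction $m\ge2$ is implicit in [7] and is used in its proofs. Allowing $m=1$ would make every problem coalescent.

**Lemma 3.1.** *Under Assumption 2.1, let $n\ge2$ and let $x$ be $\theta$-optimal for some $\theta\in\Phi_n$.*

*(a) The first $n-1$ decisions of $x$ form a shortest route to $s_n(x)$.*

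*(b) If $a\in A_n(s_n(x))$, then some $\theta$-optimal path begins with $a$ and has the same states as $x$ from time $n$ on.*

*(c) $A_m(s_m(x))\subseteq A_n(s_n(x))$ for $2\le m\le n$.*

*Proof.* Replacing the first $n-1$ decisions of $x$ by another route to $s_n(x)$ changes the finite number $V(\theta,x)$ by the difference of the two route costs. This gives (a) and (b). For (c), apply (b) at time $m$, then apply (a) at time $n$ to the resulting path. ∎

For $\phi$-optimal paths $x$ and $y$, it follows that $y$ is optimally reachable from $x$ exactly when $x_1\in A_n(s_n(y))$ for some $n\ge2$. Indeed, given $w$ as in Definition 3.2, parts (a) and (c) give $x_1\in A_m(s_m(w))\subseteq A_n(s_n(y))$. Conversely, part (b) applied to $y$ supplies $w$, with $m=2$.

Call a first decision $a$ a *source* if every $\phi$-optimal path $y$ has $a\in A_n(s_n(y))$ for some $n\ge2$. A source begins an optimal path, by (b). Hence **$\phi$ is coalescent if and only if it has a source.**

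**Lemma 3.2.** *Under Assumptions 2.1, 2.2 and 2.4, let $y$ be a path of $\phi$ whose first $n-1$ decisions form a shortest route to a state of $T_n$, for every $n\ge2$. Then $y$ is $\phi$-optimal.*

*Proof.* Let $C_n(x)$ be the discounted cost under $\phi$ of the first $n-1$ decisions of $x$. Take a $\phi$-optimal path $z$, so that $s_n(z)\in T_n$ for all $n$. Fix any $n_0\ge2$ and put $n_k=n_0+2kL$.

By reachability, there is a path $w$ that follows $z$ until time $n_0$ and then crosses back and forth. It meets $z$ at every time $n_k$ and meets $y$ at every time $n_k+L$. The cost series of $w$ converges by Assumption 2.2, so the crossing costs

$$\varepsilon_k=C_{n_k+L}(w)-C_{n_k}(w)$$

tend to $0$. Following $z$ until time $n_k$ and then $w$ for $L$ periods gives a route to $s_{n_k+L}(y)$. Since $y$ reaches that state by a shortest route,

$$C_{n_k+L}(y)\le C_{n_k}(z)+\varepsilon_k .$$

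Letting $k\to\infty$ gives $V(\phi,y)\le V(\phi,z)$. ∎

We use König's lemma [5] in the following form. *Let $\Gamma$ be a set of nonempty finite sequences that is closed under taking nonempty initial segments. If $\Gamma$ has finitely many members, and at least one, of each positive length, then some infinite sequence has all its nonempty initial segments in $\Gamma$.* To find it, choose the terms one at a time so that the current segment always has infinitely many extensions in $\Gamma$.

**Theorem 3.3.** *Under Assumptions 2.1–2.4, the following are equivalent for a first decision $a$:*

1. *for some $n\ge2$, $a$ is optimal for every $\theta\in\Phi_n$;*
2. *for some $n\ge2$, $a\in\bigcap_{s\in T_n}A_n(s)$;*
3. *$a$ is a source.*

*Conditions 1 and 2 hold for the same values of $n$. In particular, $\phi$ is well-posed if and only if it is coalescent.*

*Proof.* (1 ⇒ 2) Given $s\in T_n$, take $\theta$ from Assumption 2.3. Some $\theta$-optimal path begins with $a$, and it must be in state $s$ at time $n$. So $a\in A_n(s)$ by Lemma 3.1(a).

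(2 ⇒ 1 and 3) Let $x$ be optimal for some $\theta\in\Phi_n$. Then $s_n(x)\in T_n$, so $a\in A_n(s_n(x))$. By Lemma 3.1(b), $a$ is $\theta$-optimal, which gives 1. Taking $\theta=\phi$ gives 3.

(3 ⇒ 2) Suppose 2 fails. Let $\Gamma$ consist of the routes $(x_1,\dots,x_{n-1})$, $n\ge2$, where $x$ is optimal for some $\theta\in\Phi_n$ and $a\notin A_n(s_n(x))$. There are finitely many of each length, and there is at least one because 2 fails. The set $\Gamma$ is closed under taking nonempty initial segments, by Lemma 3.1(c) and the inclusion $\Phi_n\subseteq\Phi_m$ for $m\le n$.

König's lemma gives a path $y$ of $\phi$ with all its nonempty initial segments in $\Gamma$. By Lemma 3.1(a), each of these is a shortest route to a potentially optimal state. So $y$ is $\phi$-optimal by Lemma 3.2. But $a\notin A_n(s_n(y))$ for every $n\ge2$, so $a$ is not a source. ∎

**Remark 3.1.** Assumption 2.2 was used only for the path $w$ of Lemma 3.2, which agrees with $z$ until an arbitrary time $n_0$. Suppose instead that $V(\phi,\cdot)$ may take the value $\infty$ but is continuous under componentwise convergence. Then it is finite near $z$, and a large $n_0$ makes $V(\phi,w)$ finite. So Theorems 3.3 and 4.1 also hold with this continuity in place of Assumption 2.2.

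## 4 Solution Procedure

**Definition 4.1.** The problem $\phi$ is *solvable* if some procedure returns an optimal first decision after finitely many computations on finitely much data.

As in [7, Lemma 3.1], the procedure learns about $\phi$ only from the data it reads. Its answer must therefore be correct for every forecast in $\Phi$ that supplies the same data. The following assumption and algorithm are those of [7, Section 4].

**Assumption 4.1.** *For each $n$, the set $T_n$ is available to the procedure once $\phi^{n-1}$ is given.*

**Algorithm 4.1.** For $n=2,3,\dots$, compute $\bigcap_{s\in T_n}A_n(s)$. At the first $n$ for which this set is nonempty, return one of its elements and stop.

Iteration $n$ uses only $\phi^{n-1}$ and compares finitely many routes.

**Theorem 4.1.** *Under Assumptions 2.1–2.4 and 4.1, the following are equivalent:*

1. *$\phi$ is coalescent;*
2. *$\phi$ is well-posed;*
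3. *$\phi$ is solvable;*
4. *Algorithm 4.1 stops.*

*If the algorithm stops at iteration $n$, its output is optimal for every $\theta\in\Phi_n$, and $n-1$ is the least forecast horizon.*

*Proof.* Theorem 3.3 gives the equivalence of 1, 2 and 4, and also the last sentence. Hence 4 implies 3. If 3 holds, choose $n\ge2$ beyond all periods that the procedure reads. Its answer is then optimal for every $\theta\in\Phi_n$, which gives 2. ∎

## 5 Application to Equipment Replacement

We consider a variant of the model in [7, Section 5.2]. Fix $0<\alpha<1$ and a maximum lifetime $R$. A machine bought in period $n$ for $j\in\{1,\dots,R\}$ periods costs $p_n(j)\ge0$. The state $r\in\{0,\dots,R-1\}$ is the remaining life of the current machine, and $s_1=0$. In state $0$ the planner buys a machine of some lifetime $j$ and moves to state $j-1$. In state $r>0$ the planner waits at no cost and moves to $r-1$. Let $\Phi$ consist of all bounded price sequences, where the bound may depend on the sequence.

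For each forecast the cost series converges uniformly over the compact set of paths, so Assumptions 2.1 and 2.2 hold. Reachability holds with $L=R$. Starting at time $n$, use up the current machine, buy one-period machines until time $n+R-1$, and then buy the lifetime that gives the desired state.

For uniqueness, fix $n\ge2$ and a state $r$. Every state is feasible at time $n$. Extend $\phi^{n-1}$ by charging $K$ for any purchase in periods $n,\dots,n+R-1$ other than $n+r$, and nothing for the remaining purchases from period $n$ on. A path in state $r$ at time $n$ can avoid all further cost by buying lifetime $R$ in period $n+r$. A path in any other state must pay $K$. For large $K$, therefore, $r$ is the only optimal state at time $n$. This proves Assumption 2.3 and shows that $T_n=\{0,\dots,R-1\}$, which gives Assumption 4.1.

**Corollary 5.1.** *For every forecast in this class, coalescence, well-posedness, solvability and termination of Algorithm 4.1 are equivalent.*

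Here $V$ is not jointly continuous. Raise all prices in periods $n,\dots,n+R-1$ by $\alpha^{-(n+R-2)}$. Every path makes a purchase in those periods, so every path cost rises by at least $1$. Yet the modified forecasts converge componentwise to $\phi$ as $n\to\infty$. The limit argument of [7] thus does not apply directly to this class.

## 6 Conclusion

Under the assumptions above, the equivalence of coalescence and solvability follows from the principle of optimality, König's lemma and one alternating path. The proof replaces joint continuity by finiteness of path costs for the given forecast. It also shows that the sources are exactly the first decisions that a finite forecast can certify as optimal.
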